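# State constrained boundary control below the critical exponent: a Lavrentiev gap and multipliers that do not split

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schiela derived optimality conditions for state constrained problems whose controls are too rough to yield continuous states. We ask whether optimality restores the missing regularity. For elliptic Neumann control with an $L_s$-cost in dimension $d\ge3$, the answer changes at $s=d-1$.

For $2(d-1)/d<s<d-1$ we construct an open subset of a ball, touching the boundary in one point, on which we impose $|y|\le1$. For an open set of desired states there is a Lavrentiev gap, the optimal state is unbounded, the positive and negative parts of every multiplier lie outside Schiela's dual space, and the classical optimality system has a non-optimal solution. The construction also covers Dirichlet control and parabolic Neumann control, in particular for $d=3$, $s=2$.

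For elliptic Neumann control with $s=d-1$, continuous bounds and a Slater point, the optimal state extends continuously to the closure of the constraint region and the multiplier splits. Under a mild condition on that region there is no gap.

**AMS MSC 2020:** 49K20, 49N60, 35B05

**Keywords:** optimal control, state constraints, Lavrentiev gap, nodal sets

## 1 Introduction

The classical theory of pointwise state constraints needs controls that produce continuous states (cf. [2]). Many boundary control problems lack this property. Schiela [11] obtained optimality conditions for them by using two control spaces: a large one that contains the minimizer, and a dense subspace in which a Slater condition holds. His multiplier lies in the dual of a tailored state space $\tilde Y$ and is represented by a measure $\mu$.

One may hope to improve this. The optimal control might be more regular than a general control. Failing that, it might be a limit of regular feasible controls. The pairing with the multiplier might be the integral against $\mu$. For two-sided bounds, the Jordan parts $\mu^\pm$ might again lie in $\tilde Y^*$, a question left open in [11, Remark 5.3(v)].

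Our main result is an example that satisfies all assumptions of the abstract theory of [11] and rules out these improvements. The domain is a ball, the coefficients and bounds are constant, and the desired state can be a polynomial. Only the region where the bounds are imposed is special. It surrounds two nodal sheets of a singular solution, which cross along a line and twist about it. The twist forces every feasible state to carry an almost constant multiple of the singular solution along this line. Feasible controls therefore cannot cut the singularity off.

For elliptic Neumann control the example exists for all exponents $2(d-1)/d<s<d-1$. We also show that the upper limit is sharp. At $s=d-1$ general states are still unbounded, but optimal states are continuous on the constraint region. This covers the three dimensional model problem of [11], where for continuous bounds the question on $\mu^\pm$ has a positive answer.

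## 2 The Control Problems

Let $S$ map boundary controls on $\Sigma$ to states on $Q$. For $\alpha>0$, $y_d\in L_2(Q)$ and an open set $\omega\subset Q$ we consider

$$\min_{u\in\mathcal U}\ J(u):=\frac12\|Su-y_d\|_{L_2(Q)}^2+\frac\alpha s\|u\|_s^s\quad\text{s.t.}\quad \underline y\le Su\le\overline y\ \text{ in }\omega. \tag{P}$$

Here $\|\cdot\|_q$ is the norm of $L_q(\Sigma)$, and $q'$ is the conjugate exponent. We denote the set of feasible controls by $\mathcal F$. In both frameworks below there is a unique minimizer $u_{opt}$, with state $y_{opt}$.

**Framework 2.1. (Below the critical exponent)** Let $d\ge3$, and let $\Omega\subset\mathbb R^d$ be the unit ball with center $e_d$, so that $0\in\Gamma:=\partial\Omega$. Let $S$ be the solution operator of one of the following equations.

- (N) $-\Delta y+y=0$ in $Q=\Omega$, $\ \partial_\nu y=u$ on $\Sigma=\Gamma$. Set $(n,k)=(d-1,1)$.
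- (D) $-\Delta y+y=0$ in $Q=\Omega$, $\ y=u$ on $\Sigma=\Gamma$. Set $(n,k)=(d-1,0)$.
- (H) $\partial_ty-\Delta y=0$ in $Q=\Omega\times(-2,1)$, $\ \partial_\nu y=u$ on $\Sigma=\Gamma\times(-2,1)$, $\ y(\cdot,-2)=0$. Set $(n,k)=(d+1,1)$.

Let $\mathcal U=L_s(\Sigma)$, $\underline y=-1$ and $\overline y=1$. With $\sigma(q):=n/q-k$ assume

$$s>2(d-1)/d,\qquad \sigma:=\sigma(s)>0. \tag{1}$$

The second condition means $s<d-1$ for (N), $s<\infty$ for (D), and $s<d+1$ for (H). The control $0$ is a Slater point.

We write $p=(x,t)$ for points of $Q$ and set

$$\|p\|:=|x|+|t|^{1/2},\qquad \mathcal C:=\{p:\|p\|<2x_d<1/2\}\subset Q.$$

In the elliptic cases everything that involves $t$ is omitted.

**Framework 2.2. (At the critical exponent)** Let $Q=\Omega\subset\mathbb R^d$, $d\ge3$, be a bounded smooth domain, $\Sigma=\Gamma=\partial\Omega$ and $s=d-1$.

(i) $S$ solves $-\operatorname{div}(\kappa\nabla y)+ay=0$ with conormal derivative $u$. Here $\kappa$ is bounded, measurable, symmetric and uniformly positive definite, and $0\le a\in L_\infty(\Omega)$, $a\ne0$.

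(ii) $\mathcal U=L_s(\Gamma)$, or $\mathcal U=\{u\in L_s(\Gamma):u\ge\underline u\}$ with $\underline u\in L_\infty(\Gamma)$.

(iii) $\underline y,\overline y\in C(\overline\Omega)$. We also allow $\overline y\equiv+\infty$.

(iv) There are $s_0>s$ and $\breve u\in\mathcal U\cap L_{s_0}(\Gamma)$ with $\underline y<S\breve u<\overline y$ on $\overline\omega$.

The problem in [11, Section 5.3] is a case of Framework 2.2, with $d=3$ and $\omega=\Omega$.

## 3 Main results

### 3.1 Multipliers

For a control space $U$, the tailored space of [11] is

$$\tilde Y:=SU+C(\overline Q),\qquad \|y\|_{\tilde Y}:=\inf\{\|u\|_U+\|\phi\|_\infty: y=Su+\phi\}.$$

Unless stated otherwise, $U=L_s(\Sigma)$. In Framework 2.1, [11, Theorem 3.4] applies, with $A$ the identity and $B=S$. It states that $u_{opt}$ is characterized among feasible controls by the existence of a *multiplier* $y^*\in\tilde Y^*$ with

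$$J'(u_{opt})u+\langle y^*,Su\rangle=0\quad\forall u\in U, \tag{2}$$

$$\langle y^*,y-y_{opt}\rangle\le0\quad\forall y\in\tilde Y\text{ with }\underline y\le y\le\overline y\text{ in }\omega. \tag{3}$$

Since $C(\overline Q)$ is dense in $\tilde Y$, an element of $\tilde Y^*$ is determined by its restriction to $C(\overline Q)$, which is a measure. We say that a measure *belongs to* $\tilde Y^*$ if it is such a restriction.

### 3.2 Below the critical exponent

**Theorem 3.1.** *In Framework 2.1 there is an open set $\omega\subset Q$ with $\overline\omega\cap\partial Q=\{0\}$ such that, for every $\alpha>0$, the following holds for all $y_d$ in a non-empty open subset of $L_2(Q)$.*

*(i) (Lavrentiev gap) Let $\mathcal F_{reg}$ consist of the feasible controls that lie in $L_q(\Sigma)$ for some $q>s$ or have a bounded state. Then*
$$J(u_{opt})<\inf_{\mathcal F_{reg}}J.$$

*(ii) (No gain of regularity) $u_{opt}\notin L_q(\Sigma)$ for every $q>s$. There is $c>0$ such that for all small $h$*
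$$\sup\{|y_{opt}(p)|:\ \|p\|\le2h,\ x_d\ge h/2\}\ge c\,h^{-\sigma}/|\log h|.$$

*(iii) (No splitting) If $\mu$ represents any multiplier, then neither $\mu^+$ nor $\mu^-$ belongs to $\tilde Y^*$.*

*(iv) (Spurious stationary point) There are $\hat u\in\mathcal F\setminus\{u_{opt}\}$ and a measure $\hat\mu$, concentrated on $\overline\omega\cap Q$, such that*
$$J'(\hat u)u+\int Su\,d\hat\mu=0\quad\forall u\in C(\overline\Sigma),\qquad S\hat u=\pm1\quad\hat\mu^\pm\text{-a.e.} \tag{4}$$
*The measure $\hat\mu$ represents some $\hat y^*\in\tilde Y^*$, and $\langle\hat y^*,y_{opt}\rangle>\int y_{opt}\,d\hat\mu$.*

Every control in $L_s(\Sigma)$ satisfies the upper bound $Ch^{-\sigma}$ in (ii), so the growth is maximal up to the logarithm. System (4) is the classical optimality system with the adjoint state eliminated. The last integral in (iv) is unambiguous, because $y_{opt}$ is smooth in $Q$ and $|y_{opt}|\le1$ on $\overline\omega\cap Q$.

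### 3.3 At the critical exponent

**Theorem 3.2.** *In Framework 2.2 the following holds.*

*(i) The restriction of $y_{opt}$ to $\omega$ extends continuously to $\overline\omega$.*

*(ii) Let $U=L_s(\Gamma)$. With control constraints we also allow, as in [11], $U=L_s(\Gamma\setminus\mathcal A)\times L_q(\mathcal A)$, where $\mathcal A=\{u_{opt}=\underline u\}$ and $q>s$. If $\mu$ represents some $y^*\in\tilde Y^*$ satisfying (3), then $\mu^+$ and $\mu^-$ have disjoint supports and belong to $\tilde Y^*$.*

*(iii) Suppose that $\omega$ has positive upper Lebesgue density at all but finitely many points of $\overline\omega\cap\Gamma$. Then $J(u_{opt})=\inf\{J(u):u\in\mathcal F\cap L_{s_0}(\Gamma)\}$.*

The condition in (iii) holds for $\omega=\Omega$ and for the sets of Theorem 3.1. For $s>d-1$ all states are continuous and the classical theory applies. Hence the condition $s<d-1$ in Theorem 3.1 is sharp for (N).

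## 4 Proof of the main results

Sections 4.1–4.3 take place in Framework 2.1. We construct a singular solution, show that its amplitude in a feasible state depends continuously on the control, and deduce Theorem 3.1. Section 4.4 proves Theorem 3.2. The standard kernel estimates that we use are collected in Appendix A.

### 4.1 A solution with a twisted nodal set

Set
$$\zeta:=x_1+ix_2,\quad e:=(e_d,0),\quad \delta_hp:=(hx,h^2t),\quad \ell(h):=(1+|\log h|)^{-1}.$$

Let $L$ be the differential operator of the state equation. Let $E(r,t)$ be its radial fundamental solution in $d+4$ space dimensions. Put $m=d+2$ for (N) and (D), and $m=d+4$ for (H).

On bounded sets, derivatives of $E$ of order $j$ are $O(\|p\|^{-m-j})$, where time derivatives count twice. As $h\to0$, the functions $h^mE(hr,h^2t)$ converge to a limit $E_0$, locally uniformly away from the pole and with all derivatives. In the elliptic cases $E_0=cr^{-d-2}$ with $c>0$, and for (H) we have $E_0=E$.

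For a parameter $\beta>0$ define

$$\Psi(p):=\int_0^1E(|x+\tau e_d|,\,t+\tau^2)\,\tau^{m-3-\sigma+i\beta}\,\ell(\tau)\,d\tau,\qquad V:=\operatorname{Im}(\zeta^2\Psi), \tag{5}$$

and $\Psi_h:=h^{2+\sigma}\ell(h)^{-1}\,\Psi\circ\delta_h$. Note that $\Psi$ is radial in $(x_1,\dots,x_{d-1})$.

**Lemma 4.1.** *For sufficiently small $\beta>0$ the following holds.*

*(i) $V=Sv$ for some $v\in L_s(\Sigma)$.*

*(ii) There is a small ball $B$ around $e$ such that $\Psi_h$ and $1/\Psi_h$ are bounded in $C^6(B)$, uniformly for small $h$. Moreover, $\operatorname{Im}(\partial_d\Psi_h/\Psi_h)(e)\to\beta$ as $h\to0$.*

*Proof.* For a radial function $F$ in $\mathbb R^d$ we have $\Delta(\zeta^2F)=\zeta^2(F''+\frac{d+3}rF')$. Hence $L(\zeta^2\Psi)=0$ in $Q$.

Since $x_d\ge0$ on $\overline Q$, the pole $(-\tau e_d,-\tau^2)$ has distance at least $c(\|p\|+\tau)$ from $p\in\overline Q$. Further, $m-2-\sigma>0$ and $\ell(h\tau)\le\ell(h)(1+|\log\tau|)$. Substituting $\|p\|\tau$ for $\tau$ in (5), we find that derivatives of $\Psi$ of order $j$ are $O(\|p\|^{-2-\sigma-j}\ell(\|p\|))$.

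The boundary datum $v$ of $V$ therefore satisfies $|v(\xi)|\le C\|\xi\|^{-n/s}\ell(\|\xi\|)$. As $s>1$, this gives $v\in L_s(\Sigma)$. Restricting (5) to $\tau>\varepsilon$ yields solutions that are smooth on $\overline Q$ and, for (H), vanish for $t\le-1$. Their data converge to $v$ in $L_s$ by dominated convergence. This proves (i).

The same substitution and dominated convergence show that, with all derivatives near $e$,

$$h^{-i\beta}\Psi_h(p)\to\Psi_0(p):=\int_0^\infty E_0(|x+\tau e_d|,t+\tau^2)\,\tau^{m-3-\sigma+i\beta}\,d\tau .$$

For $\beta=0$ we have $\Psi_0(e)>0$, so $\Psi_0(e)\ne0$ for small $\beta$. Finally, $\Psi_0\circ\delta_h=h^{-2-\sigma+i\beta}\Psi_0$ implies $(\partial_d\Psi_0/\Psi_0)(e)=-2-\sigma+i\beta$. □

We fix such a $\beta$ and define the constraint region

$$\omega:=\{p\in\mathcal C:\ |\zeta|<2x_d^{1+\sigma/6},\ |V(p)|<1\}. \tag{6}$$

It is open and contains the points $\delta_he$ for $0<h<1/4$. Thus $\overline\omega\cap\partial Q=\{0\}$. By construction $v\in\mathcal F$.

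### 4.2 Rigidity

Write $p=(\zeta,z)$, and identify $e$ with its $z$-component. The symbols $\nabla_z$ and $\Delta_z$ refer to the spatial components of $z$. After rescaling by $\delta_h$, $h\le1$, the state equation reads

$$\Delta_\zeta W=DW,\qquad\text{where } D=-\Delta_z+h^2\ \text{ or }\ D=\partial_t-\Delta_z. \tag{7}$$

The next lemma is the core of the construction. We use the Wirtinger derivative $\partial_\zeta$, so that $\Delta_\zeta=4\partial_\zeta\partial_{\bar\zeta}$.

**Lemma 4.2.** *Let $h$ and $\varepsilon$ be small. Let $W$ be a real solution of (7) with $\|W\|_{C^6(B)}\le1$ and*

$$|W|\le\varepsilon^6\quad\text{on }\{|\zeta|\le\varepsilon,\ |z-e|\le\varepsilon,\ \operatorname{Im}(\zeta^2\Psi_h)=0\}.$$

*Put $f:=i\partial_\zeta^2W(0,\cdot)$, $\psi:=\Psi_h(0,\cdot)$ and $g:=f/\psi$. Then $|\partial_dg(e)|\le C\varepsilon^2$, with $C$ independent of $h$, $\varepsilon$ and $W$.*

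*Proof.* Let $\rho=|\zeta|$. The alternating sum $\frac14\sum_{j=0}^3(-1)^jW(i^j\zeta,z)$ retains exactly those Taylor monomials $\zeta^a\bar\zeta^b$ with $a-b\equiv2\pmod4$. Up to degree five these are $\zeta^2$, $\zeta^3\bar\zeta$ and their conjugates. Since $\Delta_\zeta(\zeta^3\bar\zeta)=12\zeta^2$, equation (7) for $W$ and for $\zeta^2\Psi_h$ gives

$$\frac14\sum_{j=0}^3(-1)^jW(i^j\zeta,z)=\operatorname{Im}\Big(\zeta^2\big(f+\tfrac{\rho^2}{12}Df\big)\Big)+O(\rho^6), \tag{8}$$

$$\Psi_h=\psi+\tfrac{\rho^2}{12}D\psi+O(\rho^4). \tag{9}$$

Let $|z-e|\le\varepsilon$ and $\rho\in\{\varepsilon/2,\varepsilon\}$. Because $\Psi_h$ does not depend on $\arg\zeta$, we can choose $\zeta$ with $\zeta^2=\rho^2|\Psi_h|/\Psi_h$. Then all four points $(i^j\zeta,z)$ are zeros of $\operatorname{Im}(\zeta^2\Psi_h)$. We divide (8) by $\rho^2|\Psi_h|$ and insert (9) to obtain

$$\operatorname{Im}g+\tfrac{\rho^2}{12}\operatorname{Im}g_1=O(\varepsilon^4),\qquad g_1:=\frac{D(g\psi)-gD\psi}\psi=D_0g-2\nabla_zg\cdot\frac{\nabla_z\psi}\psi .$$

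Here $D_0$ is $D$ without its zero order term. Comparing the two values of $\rho$ yields

$$\operatorname{Im}g=O(\varepsilon^4),\qquad\operatorname{Im}g_1=O(\varepsilon^2)\qquad\text{for }|z-e|\le\varepsilon.$$

The function $g$ is bounded in $C^4$. So the cubic Taylor polynomial of $\operatorname{Im}g$ at $e$ is $O(\varepsilon^4)$ on the ball of radius $\varepsilon$. By scaling and equivalence of norms on polynomials, the first and second derivatives of $\operatorname{Im}g$ at $e$ are $O(\varepsilon^2)$. The bound on $\operatorname{Im}g_1(e)$ thus reduces to

$$\nabla_z\operatorname{Re}g(e)\cdot\operatorname{Im}\frac{\nabla_z\psi}\psi(e)=O(\varepsilon^2).$$

By radial symmetry $\nabla_z\psi(e)$ is a multiple of $e_d$. By Lemma 4.1(ii), $\operatorname{Im}(\partial_d\psi/\psi)(e)\ge\beta/2$. Hence $\partial_d\operatorname{Re}g(e)=O(\varepsilon^2)$ as well. □

For small $h$ we define the amplitude of a control at height $h$:

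$$\Lambda_h(u):=\frac{i\,\partial_\zeta^2(Su)(\delta_he)}{\Psi(\delta_he)} .$$

This is a continuous, complex valued, linear functional on $L_s(\Sigma)$, and $\Lambda_h(v)=1$. By Lemma 4.1(ii) and interior estimates,

$$|\Lambda_h(u)|\le C\,h^\sigma\ell(h)^{-1}\sup_{\delta_hB}|Su| . \tag{10}$$

Since $\sigma(q)<\sigma$ for $q>s$, Lemma A.1(ii) now shows that

$$\lim_{h\to0}\Lambda_h(u)=0\quad\text{if }u\in L_q(\Sigma)\text{ for some }q>s,\text{ or if }Su\text{ is bounded.} \tag{11}$$

**Proposition 4.3.** *For $u\in\mathcal F$ the limit $\Lambda(u):=\lim_{h\to0}\Lambda_h(u)$ exists. The mapping $\Lambda:\mathcal F\to\mathbb C$ is affine and continuous with respect to $\|\cdot\|_s$.*

*Proof.* Let $M:=C(1+\|u\|_s)$ and $W:=M^{-1}h^\sigma(Su)\circ\delta_h$. By Lemma A.1(ii), $\|W\|_{C^6(B)}\le1$ for suitable $C\ge1$.

Take $\varepsilon=h^{\sigma/6}$. For small $h$, the dilation $\delta_h$ maps the set in Lemma 4.2 into $\omega$. So feasibility gives $|W|\le\varepsilon^6$ on that set. Along the axis we have $g(\delta_\theta e)=M^{-1}\ell(h)\Lambda_{\theta h}(u)$. Lemma 4.2 therefore yields

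$$h\,\ell(h)\Big|\frac d{dh}\Lambda_h(u)\Big|\le C(1+\|u\|_s)\,h^{\sigma/3}$$

for all $h$ below a threshold that is independent of $u$. Integration shows that the limit exists and that

$$|\Lambda_h(u)-\Lambda(u)|\le C(1+\|u\|_s)h^{\sigma/4}.$$

Thus $\Lambda$ is a uniform limit of continuous linear functionals on bounded subsets of $\mathcal F$. □

### 4.3 Proof of Theorem 3.1

**Step 1: choice of the desired states**

We have $J'(v)=\alpha|v|^{s-2}v+S^*(V-y_d)$. Since $S:L_s(\Sigma)\to L_2(Q)$ is injective, $S^*$ has dense range in $L_{s'}(\Sigma)$. So for each $\delta>0$ the open set

$$\mathcal D_\delta:=\{y_d\in L_2(Q):\|J'(v)\|_{s'}<\delta\}$$

is non-empty. Let $y_d\in\mathcal D_\delta$ and $u=u_{opt}$. From $J'(u)(u-v)\le0$ we obtain

$$\alpha\int_\Sigma(|u|^{s-2}u-|v|^{s-2}v)(u-v)\le(J'(u)-J'(v))(u-v)\le\delta\|u-v\|_s .$$

The left hand side is at least $c\|u-v\|_s^s$ for $s\ge2$, and at least $c\|u-v\|_s^2(\|u\|_s+\|v\|_s)^{s-2}$ for $s<2$. Hence $u_{opt}\to v$ as $\delta\to0$, uniformly in $y_d\in\mathcal D_\delta$. Because $\Lambda(v)=1$, Proposition 4.3 lets us fix $\delta$ such that

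$$\Lambda(u_{opt})\ne0\qquad\forall y_d\in\mathcal D_\delta. \tag{12}$$

**Step 2: the gap**

The set $\mathcal F_0:=\{u\in\mathcal F:\Lambda(u)=0\}$ is closed and convex, so $J$ attains its minimum there. It contains $\mathcal F_{reg}$ by (11). It does not contain the unique minimizer $u_{opt}$, by (12). This proves (i) and the first part of (ii). The growth estimate follows from (10) and (12).

**Step 3: the Jordan parts**

Let $\mu$ represent a multiplier. Testing (3) with $y_{opt}\pm\phi$, where $\phi\in C(\overline Q)$ vanishes on $\omega$, shows $\operatorname{supp}\mu\subset\overline\omega$.

Suppose that one of $\mu^\pm$ belongs to $\tilde Y^*$. Then so does $|\mu|$, and $\int Su\,d|\mu|\le C\|u\|_s$ for continuous $u$. The controls of Lemma A.1(iii) give

$$|\mu|(\{x_d\le h\})\le Ch^\sigma. \tag{13}$$

We show that (13) makes $u_{opt}$ almost invariant under the rotation $R(\zeta,z):=(i\zeta,z)$, which commutes with $S$. Choose $q$ with $2(d-1)/d<q<s$ and $\sigma(q)<7\sigma/6$. For continuous $u$, Lemma A.1(ii) and (6) give

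$$|Su(p)-Su(Rp)|\le C\,x_d^{\sigma/6-\sigma(q)}\|u\|_q\qquad\text{on }\overline\omega\setminus\{0\}.$$

The left hand side vanishes at $p=0$. We sum over dyadic ranges of $x_d$ and use (13) to get

$$\Big|\int S(u-u\circ R)\,d\mu\Big|\le C\|u\|_q .$$

Let $P:=|u_{opt}|^{s-2}u_{opt}$. By (2) and Lemma A.1(i), it follows that $|\int_\Sigma P\,(u-u\circ R)|\le C\|u\|_q$. Thus $P-\tilde P\in L_{q'}(\Sigma)$, where $\tilde P:=P\circ R^{-1}$ and $q'>s'$.

Now $u_{opt}=|P|^{s'-2}P$, so $w:=u_{opt}-u_{opt}\circ R^{-1}$ satisfies

$$|w|\le C|P-\tilde P|^{s'-1}\ \ (s\ge2),\qquad |w|\le C|P-\tilde P|\,(|P|+|\tilde P|)^{s'-2}\ \ (s<2).$$

In both cases $w\in L_r(\Sigma)$ for some $r>s$, and (11) gives $\Lambda_h(w)\to0$. But composition with $R^{-1}$ changes the sign of $\partial_\zeta^2$ on the axis, so $\Lambda_h(w)=2\Lambda_h(u_{opt})$. This contradicts (12) and proves (iii).

**Step 4: the spurious stationary point**

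Let $\hat u$ minimize $J$ over the closure of $\mathcal F\cap C(\overline\Sigma)$ in $L_s(\Sigma)$. Then $J(\hat u)>J(u_{opt})$ by (i). Put $\lambda:=-J'(\hat u)\hat u$.

We have $-J'(\hat u)u\le\lambda$ for all continuous feasible $u$. By homogeneity,

$$|J'(\hat u)u|\le\lambda\|Su\|_{C(\overline\omega)}\qquad\forall u\in C(\overline\Sigma).$$

The Hahn–Banach theorem yields a measure $\hat\mu$ on $\overline\omega$ with $\|\hat\mu\|\le\lambda$ that satisfies the first equation in (4).

Insert the controls $u_h$ of Lemma A.1(iii) into this equation. They tend to $0$ in $L_s$. Their states are uniformly bounded, tend to $0$ pointwise in $Q$, and satisfy $Su_h(0)\ge c$. Hence $\hat\mu(\{0\})=0$.

If $u_j\to\hat u$ are continuous and feasible, dominated convergence now gives

$$\lambda=\lim_j\int Su_j\,d\hat\mu=\int S\hat u\,d\hat\mu\le\|\hat\mu\|\le\lambda .$$

Equality throughout is the second condition in (4).

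Define $\langle\hat y^*,Su+\phi\rangle:=-J'(\hat u)u+\int\phi\,d\hat\mu$. This is a well defined element of $\tilde Y^*$ provided the first equation in (4) extends to all $u\in L_s(\Sigma)$ with $Su\in C(\overline Q)$. To see that it does, mollify such a $u$ over the rotations of the ball and, for (H), over time delays with extension by zero. These operations commute with $S$. They give continuous controls that converge to $u$ in $L_s$ and whose states converge uniformly.

Finally, convexity and $J(u_{opt})<J(\hat u)$ imply $J'(\hat u)(u_{opt}-\hat u)<0$. Therefore

$$\langle\hat y^*,y_{opt}\rangle>\lambda=\|\hat\mu\|\ge\int y_{opt}\,d\hat\mu .\qquad\square$$

### 4.4 Proof of Theorem 3.2

We now work in Framework 2.2, with the kernel $G$ of Appendix A. Set

$$K:=\overline\omega,\qquad w:=u_{opt}-\breve u,\qquad\underline b:=\underline y-S\breve u,\qquad\overline b:=\overline y-S\breve u .$$

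We follow the state at a point through decreasing length scales. At the critical exponent it changes only a little from one scale to the next. While it stays away from the bounds, these changes turn out to be summable.

**Step 1: a commutator estimate**

For Lipschitz $\eta$ let $[S,\eta]u:=S(\eta u)-\eta Su$. Its kernel is continuous off the diagonal and $O(|x-\xi|^{3-d})$. Since $(d-3)s'<d-1$, the operator $[S,\eta]:L_s(\Gamma)\to C(\overline\Omega)$ is bounded.

Let $\eta_{x,r}$ be the radial, piecewise linear function that equals $1$ on $B_r(x)$ and $0$ outside $B_{2r}(x)$. With $\vartheta$ from (21) define

$$y_r(x):=\int_\Gamma G(x,\xi)\,(1-\eta_{x,r/2}(\xi))\,w(\xi)\,d\xi,$$

$$N(x,r):=\|w\|_{L_s(\Gamma\cap B_r(x))},\qquad\varepsilon(r):=\sum_{j\ge0}2^{-j\vartheta}\sup_xN(x,2^{j+2}r).$$

Then $y_r\in C(\overline\Omega)$, and $\varepsilon(r)$ decreases to $0$ as $r\to0$. Because $s=d-1$, Hölder's inequality gives $\int_{\Gamma\cap B_r(x)}|w|\le Cr^{d-2}N(x,r)$. In particular,

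$$|y_{r/4}(x)-y_r(x)|\le CN(x,r). \tag{14}$$

We claim that, with $\eta=\eta_{x,r}$,

$$\big|[S,\eta]w(x')+\eta(x')y_r(x)\big|\le C\varepsilon(r)\min\{1,r/|x'-x|\}\qquad\forall x'\in\overline\Omega. \tag{15}$$

Consider first the part of $w$ in $B_{4r}(x)$. For $|x'-x|\le8r$ it contributes to the commutator at most

$$Cr^{-1}\int_{\Gamma\cap B_{4r}(x)}|x'-\xi|^{3-d}|w|\,d\xi\le CN(x,4r).$$

For $|x'-x|>8r$ it contributes at most $C(r/|x'-x|)^{d-2}N(x,4r)$.

The remaining part contributes $-\eta(x')\int_{\Gamma\setminus B_{4r}(x)}G(x',\xi)w\,d\xi$. For $x'\in B_{2r}(x)$, replacing $x'$ by $x$ in this integral costs $C\varepsilon(r)$, by (21) on dyadic shells. The resulting integral differs from $y_r(x)$ by at most $CN(x,4r)$. This proves (15).

**Step 2: a local optimality condition**

For $\phi\in C(\overline\Omega)$ consider the infimum of $J(u)$ over those $u\in\mathcal U$ for which $Su+\phi$ obeys the bounds in $\omega$. It is a nonnegative convex function of $\phi$, bounded near $0$ by the Slater condition. So it has a subgradient $\mu$ at $0$, that is, a measure with

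$$J(u)\ge J(u_{opt})+\int\phi\,d\mu\quad\text{whenever }u\in\mathcal U\text{ and }\underline y\le Su+\phi\le\overline y\text{ in }\omega. \tag{16}$$

Taking $u=u_{opt}$ shows $\operatorname{supp}\mu\subset K$. If $\overline y\equiv+\infty$, it also shows $\mu^+=0$, and terms containing $\mu^+$ are to be dropped.

Let $\eta=\eta_{x,r}$, and let $\chi$ be continuous with $\underline b\le\chi\le\overline b$ on $K$. For $0<\theta<1$ take

$$u=u_{opt}-\theta\eta w\in\mathcal U,\qquad\phi=\theta([S,\eta]w+\eta\chi).$$

Then $Su+\phi-S\breve u=(1-\theta\eta)Sw+\theta\eta\chi$, so (16) applies. We divide by $\theta$, let $\theta\to0$, and take the supremum over $\chi$:

$$J'(u_{opt})(\eta w)+\int[S,\eta]w\,d\mu+\int\eta\overline b\,d\mu^+-\int\eta\underline b\,d\mu^-\le0 .$$

Here $J'(u_{opt})=\alpha|u_{opt}|^{s-2}u_{opt}+f_0$. By Lemma A.1(i), $f_0:=S^*(y_{opt}-y_d)$ is integrable to a power larger than $s'$. Also $\breve u\in L_{s_0}(\Gamma)$. The inequalities of Young and Hölder thus give

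$$J'(u_{opt})(\eta w)\ge cN(x,r)^s-Cr^\gamma$$

for some $\gamma\in(0,1/2]$. Put $T(x,r):=\int\min\{1,r/|x'-x|\}\,d|\mu|(x')$. With (15) we arrive at

$$cN(x,r)^s+\int\eta\,(\overline b-y_r(x))\,d\mu^++\int\eta\,(y_r(x)-\underline b)\,d\mu^-\le C\varepsilon(r)T(x,r)+Cr^\gamma. \tag{17}$$

**Step 3: continuity**

Fix a small $\delta>0$ and $x\in K$. All constants below are independent of $x$. Let $r_i=4^{-i}$, and write $y_i$, $N_i$, $T_i$ for $y_{r_i}(x)$, $N(x,r_i)$, $T(x,r_i)$. Call $i$ *free* if

$$y_i\in I_\delta:=[\underline b(x)+\delta,\ \overline b(x)-\delta].$$

By (17) and uniform continuity of the bounds, there is $i_0=i_0(\delta)$ such that for free $i\ge i_0$

$$N_i^s+|\mu|(B_{r_i}(x))\le\tfrac1{12}T_i+C_\delta r_i^\gamma .$$

We always have $T_{i+1}\le|\mu|(B_{r_i}(x))+T_i/4$. So $T_{i+1}\le T_i/3+C_\delta r_i^\gamma$ for free $i\ge i_0$.

Suppose that $i,\dots,i+j$ are all free, with $i\ge i_0$. Since $T_i\le\|\mu\|$ and $4^{-\gamma}>1/3$, iteration gives $T_{i+l}+N_{i+l}^s\le C_\delta4^{-\gamma l}$ for $0\le l\le j$. By (14),

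$$|y_{i+j+1}-y_i|\le\Theta_\delta(i):=C\sum_{l\ge0}\min\{\varepsilon(r_i),\,C_\delta4^{-\gamma l/s}\}. \tag{18}$$

By dominated convergence, $\Theta_\delta(i)$ decreases to $0$ as $i\to\infty$.

Let $\Pi_\delta$ be the projection onto $I_\delta$. Let $i_0\le i<j$ and suppose that $\Pi_\delta y_i<\Pi_\delta y_j$; the opposite case is symmetric. Then $y_i\le\Pi_\delta y_i$ and $y_j\ge\Pi_\delta y_j$. Let $i'$ be the last index in $[i,j)$ with $y_{i'}\le\Pi_\delta y_i$. Let $j'$ be the first later index with $y_{j'}\ge\Pi_\delta y_j$. All indices strictly between $i'$ and $j'$ are free, so (14) and (18) give

$$|\Pi_\delta y_j-\Pi_\delta y_i|\le|y_{j'}-y_{i'}|\le C\varepsilon(r_i)+\Theta_\delta(i).$$

Since $|\Pi_\delta-\Pi_0|\le\delta$, the continuous functions $x\mapsto\Pi_0y_{r_i}(x)$ form a Cauchy sequence in $C(K)$. At $x\in\omega$ they are eventually equal to $Sw(x)$. This proves (i).

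**Step 4: splitting**

By (i) there is $y^c\in C(\overline\Omega)$ that agrees with $y_{opt}$ on $\omega$. Let $\mu$ be the measure from (16) or any measure as in assertion (ii). In either case

$$\int(\chi-y^c)\,d\mu\le0$$

for all continuous $\chi$ that obey the bounds on $K$. It follows that

$$\operatorname{supp}\mu^+\subset K\cap\{y^c=\overline y\},\qquad\operatorname{supp}\mu^-\subset K\cap\{y^c=\underline y\}. \tag{19}$$

These compact sets are disjoint. Choose a Lipschitz function $\eta$ that equals $1$ on the first and $0$ on the second. The identity

$$\eta(Su+\phi)=S(\eta u)+(\eta\phi-[S,\eta]u)$$

shows that multiplication by $\eta$ is bounded on $\tilde Y$. Hence $y\mapsto\langle y^*,\eta y\rangle$ lies in $\tilde Y^*$, and it is represented by $\mu^+$. This proves (ii).

**Step 5: absence of a gap**

Apply (16) with $u=u_{opt}+\theta\,\delta u$ and $\phi=-\theta S\delta u$, for bounded admissible directions $\delta u$. This gives

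$$\alpha|u_{opt}|^{s-2}u_{opt}=-f_0-\int G(x,\cdot)\,d\mu(x)$$

almost everywhere on the set where no control constraint is active. On the rest of $\Gamma$, $u_{opt}$ is bounded. By (19), $\mu$ has one sign near each point. Thus near each point of $\Gamma$, one of $u_{opt}^\pm$ is integrable to a power larger than $s$.

Let $u_j$ be the truncation of $u_{opt}$ at $\pm j$. It lies in $\mathcal U$ for large $j$. Locally, $Su_j$ is the sum of a uniformly convergent sequence and a monotone sequence of continuous functions. The monotone sequence is uniformly bounded on $\omega$, because $y_{opt}$ is bounded there, and hence on $K$ by continuity. So $Su_j$ converges boundedly on $K$ to the absolutely convergent integral

$$y^0(x):=\int_\Gamma G(x,\xi)u_{opt}(\xi)\,d\xi.$$

Clearly $y^0=y^c$ on $K\cap\Omega$. Let $x\in K\cap\Gamma$. The mean of $G(\cdot,\xi)$ over $\Omega\cap B_r(x)$ is at most $CG(x,\xi)$. By dominated convergence, the mean of $|y_{opt}-y^0(x)|$ over this set tends to $0$ as $r\to0$. So $y^0(x)=y^c(x)$ if $\omega$ has positive upper density at $x$.

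At each of the finitely many remaining points $x$, add $(y^c(x)-y^0(x))v_j$ to $u_j$, where

$$v_j(\xi):=c_j|\xi-x|^{-1}\mathbf 1_{\{j^{-2}<|\xi-x|<j^{-1}\}}$$

is normalized by $Sv_j(x)=1$. By (20), $c_j$ is comparable to $1/\log j$ and $0\le Sv_j\le C$. Further, $\|v_j\|_s\to0$, and $Sv_j\to0$ away from $x$. If there is a control constraint, then $u_{opt}$ is bounded below, so $y^0(x)\le y^c(x)$ by Fatou's lemma. The modified controls therefore stay in $\mathcal U$.

We now have bounded controls that converge to $u_{opt}$ in $L_s$. Their states converge to $y^c$ boundedly and pointwise on $K$, hence weakly in $C(K)$. By Mazur's lemma, suitable convex combinations of these states converge uniformly on $K$. A further convex combination with $\breve u$, with weight tending to zero, makes the controls feasible. This proves (iii). □

## 5 Applications

### 5.1 Relation to known results

The closest earlier example is that of [11, Section 5.4]. It has a one dimensional control and violates the density assumption. Theorem 3.1 holds with density. The paper [11] expresses the pairing as a limit of integrals (Proposition 3.5), and as an integral under positivity and a lattice condition (Proposition 3.7). Theorem 3.1(iv) shows that the limit can differ from the integral even when the integrand is bounded. It also shows that the optimality system is no longer sufficient if the pairing is replaced by the integral.

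Casas, Mateos and Vexler [3] showed that optimality improves the regularity of the multiplier for distributed control. For boundary control, discontinuous states have been avoided by a source representation [12] or by keeping the constraints away from the boundary [9]. Theorem 3.1 shows that one point of contact with the boundary can destroy any gain in integrability.

Lavrentiev gaps caused by a failure of density are known for integrands of non-standard growth [14, 1]. Our $\hat u$ is the analogue of Zhikov's minimizer over the closure of the smooth functions. Density in convex sets can fail for discontinuous bounds [7], and a gap occurs in semilinear control with measures [10]. We know of no earlier published example for a linear boundary control problem with constant coefficients, constant state bounds and a Slater point.

Lemma 4.2 is related to the study of ratios of harmonic functions with common zeros [8], and to Greilhuber's theorem that few harmonic functions vanish on a generic harmonic quadratic cone [5]. Those results concern exact vanishing, whereas we need stability at a power rate.

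In Section 4.4, the perturbation in (16) is a form of the transformation in [11]. The iteration is of hole-filling type [13]. For a one-sided bound, Theorem 3.2(i) resembles the Evans–Vasilesco continuity principle.

### 5.2 Quadratic cost

For $s=2$, Theorem 3.1 covers elliptic Neumann control for $d\ge4$, and Dirichlet control and parabolic Neumann control for $d\ge3$. For (N), the optimal control is a multiple of the trace of the adjoint state. So the square integrability of this trace, observed for $d=3$ in [11, Remark 5.3(ii)], cannot be raised to any higher exponent when $d\ge4$.

In these examples no sequence of bounded feasible controls converges to $u_{opt}$ in $L_2$. In particular, two natural approximations fail: adding bounds $|u|\le j$ and letting $j\to\infty$, and using piecewise polynomial controls with the exact state equation and state constraint.

For $d=3$, Theorem 3.2 shows that the optimal state of the model problem in [11, Section 5.3] is in fact continuous on $\overline\Omega$. This remains true with an additional continuous upper bound, given a Slater point. Both Jordan parts of the multiplier then belong to $\tilde Y^*$.

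## 6 Conclusion and Outlook

Under the abstract assumptions of [11], the large control space and the pairing in $\tilde Y^*$ are both indispensable. For elliptic Neumann control, $s=d-1$ is the exact exponent below which a gap and a multiplier that does not split can occur, among problems with continuous bounds, a Slater point and regions as in Theorem 3.2(iii).

Our example imposes the bounds on a specially built subregion, and the optimal state is unbounded outside it. We have not decided whether splitting can fail below the critical exponent when continuous bounds are imposed on the whole domain. The twist needs three space dimensions, so planar Dirichlet control is not covered. Neither is the critical exponent $s=d+1$ of the parabolic problem.

## A Tools from potential theory

In all cases $Su(p)=\int_\Sigma G(p,\xi)u(\xi)\,d\xi$ with a kernel $G\ge0$, and continuous controls give states in $C(\overline Q)$. We use the following known estimates.

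For (H), $G$ is the Neumann heat kernel. For bounded time differences $\theta>0$ it is bounded above and below by expressions of the form $c\,\theta^{-d/2}\exp(-c'|x-\xi|^2/\theta)$. The same bounds and Hölder estimates hold for measurable coefficients [6].

For (N) and in Framework 2.2, $G$ is the Neumann function. It is continuous off the diagonal. Integration in time and the De Giorgi–Nash estimate give

$$c|x-\xi|^{2-d}\le G(x,\xi)\le C|x-\xi|^{2-d}, \tag{20}$$

and, for some $\vartheta>0$,

$$|G(x,\xi)-G(x',\xi)|\le C|x-x'|^\vartheta|x-\xi|^{2-d-\vartheta}\quad\text{if }2|x-x'|\le|x-\xi|. \tag{21}$$

For (D), $G$ is comparable to the harmonic Poisson kernel, that is, to $\operatorname{dist}(x,\Gamma)\,|x-\xi|^{-d}$ (cf. [4]).

In particular, $G(p,\xi)\le C\|p-\xi\|^{k-n}$ throughout Framework 2.1.

**Lemma A.1.** *Assertion (i) holds in both frameworks, and (ii) and (iii) hold in Framework 2.1.*

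*(i) For $q>2(d-1)/d$, the operator $S:L_q(\Sigma)\to L_2(Q)$ is bounded and injective.*

*(ii) Let $q>1$ and $\sigma(q)>0$. On $\overline{\mathcal C}\setminus\{0\}$, derivatives of $Su$ of order $j$ are bounded by $C_jx_d^{-\sigma(q)-j}\|u\|_q$. Time derivatives count twice.*

*(iii) For small $h$ there are continuous controls $u_h$ with $\|u_h\|_s\le Ch^\sigma$, $0\le Su_h\le C$, and $Su_h\ge c>0$ on $\overline{\mathcal C}\cap\{x_d\le h\}$.*

*Proof.* By the kernel bounds, $S$ maps $L_\infty$ to $L_\infty$, and $L_1$ to $L_b$ for $1\le b<d/(d-1)$. Interpolation gives $S:L_q\to L_{qb}$. Injectivity follows from the very weak formulation, since smooth test functions with homogeneous boundary conditions can have arbitrary complementary boundary data. This is (i).

Hölder's inequality gives $|Su(p)|\le C\operatorname{dist}(x,\Gamma)^{-\sigma(q)}\|u\|_q$. On $\mathcal C$ we have $\operatorname{dist}(x,\Gamma)\ge x_d/2$. Interior estimates yield (ii).

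For (iii) take $u_h(\xi)=h^{-k}\chi(\|\xi\|/h)$, where $0\le\chi\le1$ is continuous, equals $1$ on $[0,10]$ and vanishes on $[20,\infty)$. Then $\|u_h\|_s\le Ch^{n/s-k}=Ch^\sigma$. The bounds on $Su_h$ follow by integrating the upper and lower kernel estimates. □
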